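# A SQUARE-ROOT LAW FOR CERTIFYING MANY WORST-CASE SENSITIVITIES OF ONE COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether the price of certifying the worst-case controlled sensitivities $M_i=\sup_z|\Delta_i(z)|$ of $p$ binary inputs must grow linearly in $p$, given that all $p$ contrasts are differences of one mean cost. Suppose each contrast is determined by a declared grid of $K$ references or, more generally, lies in a declared $K$-dimensional space. The declarations may be unrelated, and interactions may be dense and of any order. We prove that one nonadaptive design with $T$ runs estimates every contrast at every reference with variance $O(K^{3/2}\sqrt p/T)$. Paired testing and the Kiefer–Wolfowitz theorem give $O(Kp/T)$. For linear models the new order is optimal in both parameters when $K\ge2$ and $p\ge16K^2$. For fixed $K\ge3$, the worst-case price of family-wise certification at margin $\gamma$ and level $\alpha$ is $\Theta(\sqrt p\,\gamma^{-2}\log(p/\alpha))$, even for adaptive procedures. The law survives an inverse-polynomial Lipschitz allowance between grid points. Some such condition is necessary: when each contrast is only known to be a Lipschitz function of one scalar feature, the price can be linear in $p$.

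## 1 INTRODUCTION

Anonymous (2027) certifies that a candidate input has a small worst-case effect on a cost. The candidate is toggled at each point of its own reference grid while all other inputs are held fixed. With $p$ candidates and $K$ references each, this takes order $pK\gamma^{-2}\log(pK/\alpha)$ runs. That paper proves lower bounds for one candidate, and it obtains the family's budget by addition.

Every run, however, sets all $p$ inputs, and all contrasts come from the same cost. **Does the price of the family really add up?**

For additive costs it does not, since a factorial design estimates all effects for the price of one (Fisher, 1935; Hotelling, 1944). Worst-case effects look different. A candidate may matter only at an exponentially rare reference, and different candidates may require incompatible references.

We show that such incompatibility is limited, and that the worst-case growth is $\sqrt p$. The reason is the identity $\Delta_i\Delta_jf=\Delta_j\Delta_if$: an interaction must fit into the declared models of both candidates. For fixed $K$, accounting for about $\sqrt p$ well-chosen candidates therefore leaves each remaining candidate with about $\sqrt p$ unexplained interactions.

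A round-robin tournament shows that this is the best possible. Take one input per game, and let the cost depend on which player, if any, wins every game. There are about $\sqrt p$ players. Each input concerns only two of them, and each run tests at most one.

### 1.1 THEOREM-BY-THEOREM RELATION TO EARLIER WORK

**Theorems 1–2: a bound below the dimension.** The costs compatible with all declarations form a space of dimension at most $pK+1$. The theorem of Kiefer & Wolfowitz (1960) then gives a design with variance $O(pK/T)$. Designs aimed at prescribed functionals are standard, for example in transductive linear bandits (Fiez et al., 2019). Our contribution is to bound their value for controlled contrasts. We know of no earlier bound sublinear in $p$ for arbitrary declarations. The sharpest Lipschitz certification results (de Montbrun & Gerchinovitz, 2024; Zhao, 2026) concern one function, and applying them to each candidate is again linear in $p$.

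**Sharing runs under sparsity.** Graph colouring lets finite differences share evaluations when the Hessian is sparse (Coleman & Moré, 1984). Conflict graphs play a similar role under network interference, where each unit has its own outcome (Kandiros et al., 2024). Our Lemma 2 uses this idea of compatible measurements. Here a run returns one number and the interaction graph may be complete, so sparsity has to be derived.

**Borrowed tools.** The separation step for Theorem 1 is the domination argument of Pietsch (1967). Its dyadic orthogonal decomposition resembles that of Nikolov et al. (2013). Separating subcubes through complete bipartite graphs goes back at least to Graham & Pollak (1971). Lemma 3 is a form of the $n\log n$ price of reading noisy bits (Feige et al., 1994). Amplification of model error by an efficient design is familiar from linear bandits (Lattimore et al., 2020).

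**Contributions.** Theorem 1 gives the shared design, and Theorem 2 turns it into a certificate. Theorem 3 gives the matching lower bounds. Theorem 4 shows that the saving can disappear under a general Lipschitz contract.

## 2 TARGET FAMILY AND ACCESS MODEL

Let $\Omega=\{-1,1\}^p$. A *run* at $x\in\Omega$ performs $\mathrm{do}(X=x)$ and returns a fresh cost $Y\in[0,1]$ with mean $f(x)$. A paired intervention consists of two runs. Define

$$\Delta_if(x)=f(x^{i\to1})-f(x^{i\to-1}),\qquad M_i(f)=\max_x|\Delta_if(x)|,\qquad M(f)=\max_iM_i(f).$$

The contrast $\Delta_if$ depends only on the reference $z=x_{-i}$.

**Assumption 1 (grid contract).** Each candidate $i$ has a declared pseudometric on its references, under which $\Delta_if$ is $L_i$-Lipschitz. It also has a grid $G_i$ of at most $K$ references, with covering radius $\rho_i$. The *allowance* is $\varepsilon=\max_iL_i\rho_i$. The contract is *exact* if $\varepsilon=0$.

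For example, a contract is exact when each candidate's effect depends only on a known $K$-valued summary of the other inputs. The summaries are arbitrary.

**Assumption 2 (linear contract).** Each candidate $i$ has a declared linear space $\mathcal H_i$ of functions of $x_{-i}$, with $\dim\mathcal H_i\le K$, and $\Delta_if\in\mathcal H_i$.

Given such spaces, define the *misfit* of any $f:\Omega\to\mathbb R$ as the seminorm

$$\delta(f)=\max_i\min_{h\in\mathcal H_i}\|\Delta_if-h\|_\infty .$$

Assumption 2 says that $\delta(f)=0$. Under Assumption 1, assign each reference to a nearest grid point, and let $\mathcal H_i$ consist of the functions constant on the resulting cells. Then $\delta(f)\le\varepsilon$.

A *design* is a probability measure $\mu$ on $\Omega$, and $\|f\|_\mu^2=\mathbb E_\mu f^2$. The *design value* $\mathrm{val}(\mathcal H)$ is the least $v$ for which some design satisfies $M(f)^2\le v\|f\|_\mu^2$ whenever $\delta(f)=0$. By Riesz representation, $T$ runs from that design give an unbiased estimate of every $\Delta_if(z)$ with variance at most $v/T$.

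Fix $\tau\in(0,1)$, $0<\gamma\le\min\{\tau,(1-\tau)/16\}$ and $0<\alpha\le1/10$. A procedure reports SENSITIVE ($M_i>\tau$), INSENSITIVE ($M_i\le\tau$) or UNRESOLVED for each candidate. It is *valid* if, under every mechanism obeying the contract, the following both hold with probability at least $1-\alpha$:

- no decisive report is wrong;
- every candidate with $|M_i-\tau|\ge\gamma$ receives a decisive report.

We write $T$ for the number of runs, $C$ for absolute constants, and $c_\tau$ for positive constants depending only on $\tau$.

## 3 SHARED DESIGNS AND FAMILY-WISE CERTIFICATES

Put

$$R=K^{3/2}\sqrt p,\qquad A=103\sqrt R.$$

**Theorem 1 (shared design).** For any spaces $\mathcal H_1,\dots,\mathcal H_p$ of dimension at most $K$, there is a design $\mu$ such that every $f:\Omega\to\mathbb R$ satisfies

$$M(f)\le A\big(\|f\|_\mu+16p^2\delta(f)\big).\tag{1}$$

In particular, $\mathrm{val}(\mathcal H)\le103^2K^{3/2}\sqrt p$.

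The proof is in Appendix A.

**Theorem 2 (family-wise certificate).**

(a) Under Assumption 1, for every integer $m\ge1$, a nonadaptive experiment with $m\lceil8\log(pK/\alpha)\rceil$ runs gives estimates satisfying

$$\Pr\big(\forall i:\ |\widehat M_i-M_i|\le r\big)\ge1-\alpha,\qquad r=A\big(2m^{-1/2}+17p^2\varepsilon\big).$$

If $\varepsilon\le\gamma/(136Ap^2)$, there is a valid nonadaptive procedure with

$$T\le CK^{3/2}\sqrt p\,\gamma^{-2}\log(pK/\alpha).$$

(b) Under Assumption 2, there is a valid nonadaptive procedure with

$$T\le CK^{3/2}\sqrt p\,\gamma^{-2}\big(K+\log(p/\alpha)\big).$$

*Proof.* By Hahn–Banach, a linear functional dominated by a sum of two seminorms is a sum of two functionals, one dominated by each. Apply this to (1). For every $(i,z)$ we obtain weights $w_{iz}$ with $\|w_{iz}\|_\mu\le A$ and

$$\big|\Delta_if(z)-\mathbb E_\mu[w_{iz}f]\big|\le16Ap^2\delta(f)\qquad\text{for all }f.$$

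(a) Draw the runs independently from $\mu$, and split them into blocks of size $m$. The variable $w_{iz}(X)Y$ has variance at most $A^2$. A block average is therefore within $2A/\sqrt m$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median $\widehat\Delta_i(z)$ of the block averages misses this accuracy with probability at most $\alpha/(pK)$.

Take a union bound over all grid points, and set $\widehat M_i=\max_{z\in G_i}|\widehat\Delta_i(z)|$. Passing from the grid to all references adds at most $\varepsilon$, which gives the radius $r$.

Report SENSITIVE if $\widehat M_i-r>\tau$, INSENSITIVE if $\widehat M_i+r\le\tau$, and UNRESOLVED otherwise. This rule is valid whenever $2r<\gamma$. With $m=\lceil64A^2/\gamma^2\rceil$ and the stated allowance, $r\le3\gamma/8$.

(b) Let $V=\{f:\delta(f)=0\}$. Let $\mathcal B_i$ be the absolutely convex hull of the functionals $f\mapsto\Delta_if(z)$ on $V$. It has dimension at most $K$, so it contains a $\frac12$-net, in its own norm, with at most $5^K$ elements. Each element is represented by weights of norm at most $A$.

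As in (a), estimate all these functionals, at most $p5^K$ in total, to within $\gamma/10$. Choose $\widehat f\in V$ that agrees with all estimates to within $\gamma/10$, and abstain if none exists. On the confidence event, $\widehat f-f$ is at most $\gamma/5$ in absolute value on each net, and hence at most $2\gamma/5$ on each $\mathcal B_i$. Apply the same rule to $M_i(\widehat f)$ with $r=2\gamma/5$. □

**Theorem 3 (the square root is necessary).** Let $p\ge16K^2$.

(a) For $K\ge3$, there is an exact grid contract under which every valid adaptive procedure has, on some mechanism,

$$\mathbb ET\ge c_\tau K\sqrt p\,\gamma^{-2}\log(pK/\alpha).$$

(b) For $K\ge2$, there is a linear contract with $\mathrm{val}(\mathcal H)\ge K^{3/2}\sqrt p/96$. Under it, every valid adaptive procedure has, on some mechanism,

$$\mathbb ET\ge c_\tau K^{3/2}\sqrt p\,\gamma^{-2}\log(1/\alpha).$$

The proof is in Appendix B. Theorems 1–3 give the following answer.

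**Corollary 1 (square-root law).** For $K\ge2$ and $p\ge16K^2$, the largest design value of a linear contract is $\Theta(K^{3/2}\sqrt p)$, with absolute constants. For fixed $K\ge3$ and $\tau$, the minimax expected spend under the hardest exact grid contract is

$$\Theta\big(\sqrt p\,\gamma^{-2}\log(p/\alpha)\big).$$

The same holds for the hardest linear contract.

The next result explains the condition on the allowance in Theorem 2(a).

**Theorem 4 (Lipschitz contracts can force a linear price).** Let $p\ge8$.

(a) There are known features $s_i:\{-1,1\}^{p-1}\to[0,1]$ with the following property. Under the contract $|\Delta_if(z)-\Delta_if(z')|\le8|s_i(z)-s_i(z')|$, every valid adaptive procedure has, on some mechanism,

$$\mathbb ET\ge c_\tau\,p\,\gamma^{-2}\log(p/\alpha).$$

(b) There are spaces of dimension at most one with the following property. If some design satisfies $M(f)\le A'\|f\|_\mu+B'\delta(f)$ for all $f$, then $2A'/\sqrt p+16B'/p\ge1$.

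The proof is in Appendix B. At fixed $\gamma$, part (a) matches candidate-by-candidate testing. Part (b) says that any design inequality with $A'^2=o(p)$ for these spaces must amplify misfit by a factor of order at least $p$.

The saving also requires recording individual costs.

**Proposition 1 (paired differences do not suffice).** Consider a valid procedure that sees only the difference within each paired intervention. Under the exact contract in which every contrast is constant, it uses at least $(1-2\alpha)p$ pairs in expectation on some mechanism.

*Proof.* Take noiseless costs $f_0=\frac12$ and $f_i=\frac12+\frac12(\tau+\gamma)x_i$. Their transcripts agree until candidate $i$ is toggled. Under $f_0$, the probability of reporting $i$ INSENSITIVE without toggling it is therefore at most $\alpha$. That report has probability at least $1-\alpha$, so $i$ is toggled with probability at least $1-2\alpha$. Sum over $i$. □

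## 4 SCOPE AND CONCLUSION

When each contrast has a model of fixed size, the fact that the contrasts share one cost reduces the worst-case dependence on the number of candidates from $p$ to $\sqrt p$, apart from the confidence logarithm. No relation between the models has to be assumed. Under a general Lipschitz contract, adding up the individual budgets can be optimal in $p$.

The upper bound requires every input to be binary and to have a declared model. Its constant is large, and we give no polynomial-time construction of the design. The results are worst-case over margins, and we report no experiments.

Two exponents remain open. For exact grid contracts, the exponent of $K$ lies between $1$ and $3/2$. For fixed $K$, the necessary amplification of misfit lies between orders $p$ and $p^{9/4}$.

# APPENDIX

## A PROOF OF THEOREM 1

We first prove an inequality for finite families of functions, and then obtain the design by separation. Set

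$$\eta=\frac1{16p^2},\qquad\theta=p^{-3/2}=16\sqrt p\,\eta .$$

Let $f_1,\dots,f_n:\Omega\to\mathbb R$ and write $\Phi=(f_1,\dots,f_n)$. Suppose that, in the Euclidean norm,

$$\max_x\|\Phi(x)\|\le1,\qquad\sum_a\delta(f_a)^2\le\eta^2.\tag{2}$$

We will show that $\sum_aM(f_a)^2\le A^2$.

Choose $h_{ja}\in\mathcal H_j$ with $\|\Delta_jf_a-h_{ja}\|_\infty\le\delta(f_a)$. Put

$$\Gamma_j=(h_{j1},\dots,h_{jn}),\qquad W_j=\operatorname{span}\{\Gamma_j(x):x\in\Omega\}\subseteq\mathbb R^n.$$

Since row rank equals column rank, $\dim W_j\le K$. Also $\|\Delta_j\Phi(x)-\Gamma_j(x)\|\le\eta$. Differences commute, so for $i\ne j$,

$$\Delta_i\Delta_j\Phi(x)\ \text{ is within }2\eta\text{ of both }\ \Delta_i\Gamma_j(x)\in W_j\ \text{ and }\ \Delta_j\Gamma_i(x)\in W_i.\tag{3}$$

For a subspace $U\subseteq\mathbb R^n$, write $|v|_U=\operatorname{dist}(v,U)$. Call distinct candidates $i,j$ *$U$-neighbours* if $|\Delta_i\Delta_j\Phi(x)|_U>\theta$ for some $x$.

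**Lemma 1 (sparsity modulo a small subspace).** For every integer $D\ge1$, there is a subspace $U$ with $\dim U\le5pK^2/D$ such that every candidate has fewer than $D$ $U$-neighbours.

*Proof.* On $W_j$, define the positive definite quadratic form

$$q_{j,U}(w)=\|w\|^2+\eta^{-2}|w|_U^2 .$$

Let $\Psi(U)=\sum_j\log\det q_{j,U}$, with determinants taken in orthonormal bases. All eigenvalues lie in $[1,1+256p^4]$, so

$$0\le\Psi(U)\le5pK\log(4p).$$

Start from $U=\{0\}$. While some candidate $i$ has at least $D$ neighbours, replace $U$ by $U'=U+W_i$. Then $q_{j,U'}\le q_{j,U}$ for every $j$.

Let $j$ be a $U$-neighbour of $i$, witnessed by $x$, and put $w=\Delta_i\Gamma_j(x)\in W_j$. By (2) and (3),

$$\|w\|\le5,\qquad|w|_U\ge\theta-2\eta\ge14\sqrt p\,\eta,\qquad|w|_{U'}\le4\eta .$$

Hence $q_{j,U}(w)/q_{j,U'}(w)\ge196p/41\ge4p$. Every generalized eigenvalue of $q_{j,U}$ relative to $q_{j,U'}$ is at least $1$, and the largest is at least $4p$. The determinant therefore falls by a factor of at least $4p$.

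Each replacement thus lowers $\Psi$ by at least $D\log(4p)$. There are at most $5pK/D$ replacements, and each adds at most $K$ dimensions. □

**Lemma 2 (compatible contrasts).** Suppose every candidate has fewer than $D$ $U$-neighbours. For every integer $t\ge1$, there is a subspace $U'$ with $\dim U'\le\dim U+tDK$ such that

$$|\Delta_i\Phi(x)|_{U'}\le2/\sqrt t+p\theta\qquad\text{for all }i,x.$$

*Proof.* Suppose not. Start from $F_0=\emptyset$. For $s=1,\dots,t$, set

$$U_s=U+\sum_{j\in F_{s-1}}W_j,$$

and choose $i_s$ and $z_s\in\Omega$ with

$$|\Delta_{i_s}\Phi(z_s)|_{U_s}>2/\sqrt t+p\theta .\tag{4}$$

Form $F_s$ by adding $i_s$ and all its $U$-neighbours to $F_{s-1}$. Since $|F_{s-1}|\le(s-1)D$, the choice in (4) is always possible. Moreover $i_s\notin F_{s-1}$, because otherwise the left side of (4) would be at most $\eta$. So each block $F_s\setminus F_{s-1}$ contains exactly one selected candidate, namely $i_s$.

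Define a random point $X\in\Omega$ as follows. The coordinates $i_1,\dots,i_t$ are independent uniform signs. The other coordinates in $F_s\setminus F_{s-1}$ copy $z_s$. All remaining coordinates equal $1$.

Fix $s$, and walk from $z_s$ to $X$ by flipping the differing coordinates one at a time. Flipping $i_s$ does not change $\Delta_{i_s}\Phi$. Flipping any other $j$ changes it by a value of $\pm\Delta_j\Delta_{i_s}\Phi$, and only two cases occur.

- If $j\in F_{s-1}$, then $W_j\subseteq U_s$. By (3), the change is within $2\eta\le\theta$ of $U_s$.
- If $j\notin F_s$, then $j$ is not a $U$-neighbour of $i_s$. The change is within $\theta$ of $U\subseteq U_s$.

Thus $|\Delta_{i_s}\Phi(X)-\Delta_{i_s}\Phi(z_s)|_{U_s}\le p\theta$ for every outcome of $X$. Averaging and using (4) gives $\|\mathbb E\Delta_{i_s}\Phi(X)\|>2/\sqrt t$.

Now $\mathbb E\Delta_{i_s}\Phi(X)=2\,\mathbb E[X_{i_s}\Phi(X)]$, and the signs $X_{i_s}$ are orthonormal. Bessel's inequality yields

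$$1<\sum_{s=1}^t\big\|\mathbb E[X_{i_s}\Phi(X)]\big\|^2\le\mathbb E\|\Phi(X)\|^2\le1,$$

a contradiction. □

**Approximation at every scale.** For every integer $l\ge0$, there is a subspace $V_l$ with

$$\dim V_l\le7\cdot2^lR,\qquad|\Gamma_j(x)|_{V_l}\le4\cdot2^{-l}\quad\text{for all }j,x.\tag{5}$$

If $2^l\le\sqrt p$, apply the two lemmas with $t=4^l$ and $D=\lceil2^{-l}\sqrt{pK}\,\rceil\le2^{1-l}\sqrt{pK}$. The dimension is at most $5\cdot2^lR+2\cdot2^lR$. The distance is at most $2^{1-l}+p^{-1/2}+\eta\le4\cdot2^{-l}$.

If $2^l>\sqrt p$, take $V_l=\sum_jW_j$. Its dimension is at most $pK\le2^lR$, and the distance is zero.

**Summing the scales.** Put $\overline V_l=V_0+\dots+V_l$ and $\overline V_{-1}=\{0\}$. Let $P_l$ be the orthogonal projection onto $\overline V_l\cap\overline V_{l-1}^{\perp}$. Its rank is at most $14\cdot2^lR$.

Every $v=\Gamma_j(x)$ is a finite sum $\sum_lP_lv$ with $\|P_lv\|\le8\cdot2^{-l}$. This follows from (5) for $l\ge1$, and from $\|v\|\le3$ for $l=0$. With $e_a$ the coordinate vectors of $\mathbb R^n$, we get

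$$M(f_a)\le\delta(f_a)+\max_{j,x}|\langle e_a,\Gamma_j(x)\rangle|\le\delta(f_a)+8\sum_l2^{-l}\|P_le_a\|.$$

Since $\sum_a\|P_le_a\|^2=\operatorname{rank}P_l$, Minkowski's inequality gives

$$\Big(\sum_aM(f_a)^2\Big)^{1/2}\le\eta+8\sqrt{14R}\sum_{l\ge0}2^{-l/2}\le103\sqrt R=A.$$

**Separation.** Any finite family can be rescaled to satisfy (2). Hence every finite family obeys

$$\sum_aM(f_a)^2\le A^2\Big(\max_x\sum_af_a(x)^2+256p^4\sum_a\delta(f_a)^2\Big).$$

As the family varies, the functions

$$x\mapsto\sum_a\big[A^2f_a(x)^2+256A^2p^4\delta(f_a)^2-M(f_a)^2\big]$$

form a convex cone in $\mathbb R^\Omega$. Each has a nonnegative maximum, so the cone misses the open negative orthant. Separating the two sets gives a probability measure $\mu$ under which every member of the cone has a nonnegative mean. For a family of one function, this says

$$M(f)^2\le A^2\big(\|f\|_\mu^2+256p^4\delta(f)^2\big),$$

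which implies (1). □

## B PROOFS OF THEOREMS 3 AND 4

Put $\beta=(1-\tau)/2$. All costs below are Bernoulli, with means in $[\beta/2,1-\beta/2]$. On this range,

$$\mathrm{kl}(u\|v)\le\frac{(u-v)^2}{v(1-v)}\le\frac4\beta(u-v)^2.\tag{6}$$

We may assume that expected spends are finite. When a construction uses fewer than $p$ inputs, the remaining inputs have no effect.

**Lemma 3 (hidden bits).** Let $\phi_1,\dots,\phi_n:\Omega\to[0,1]$ have disjoint supports. For $B\in\{-1,1\}^n$, set

$$f_B=\beta+\sum_a(\tau+\gamma B_a)\phi_a .$$

If an adaptive procedure recovers every $B$ with probability at least $1-\alpha$, then $\mathbb E_BT\ge c_\tau n\gamma^{-2}\log(n/\alpha)$ for some $B$.

*Proof.* Draw $B$ uniformly. Let $\Lambda_a$ be the final log-likelihood ratio of the true value of $B_a$ against its opposite. Each run contributes to at most one $\Lambda_a$. By (6) and optional stopping,

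$$\mathbb E\sum_a\Lambda_a\le\frac{16\gamma^2}{\beta}\,\mathbb ET.$$

The likelihood factorizes over $a$, so the bits are independent given the transcript. Let $\pi_a\le\frac12$ be the posterior probability of the less likely value of $B_a$. The conditional mean of $\Lambda_a$ is $\psi(\pi_a)$, where

$$\psi(u)=(1-2u)\log\frac{1-u}{u}.$$

This function is nonnegative, convex and decreasing on $(0,\frac12]$.

The success probability is at most $\mathbb E\prod_a(1-\pi_a)$. By Markov's inequality, $\prod_a(1-\pi_a)\ge1-2\alpha$ with probability at least $\frac12$. On that event, $\sum_a\pi_a\le-\log(1-2\alpha)\le3\alpha$. Jensen's inequality now gives

$$\mathbb E\sum_a\Lambda_a\ge\frac n2\,\psi(3\alpha/n).$$

Since $3\alpha/n\le0.3$, the right side is at least an absolute constant times $n\log(n/\alpha)$. □

**The tournament construction.** Take integers $g\ge2$ and $b\ge1$ with $\lceil\log_2b\rceil\le g$. There are $g$ teams of $b$ players each, so there are $n=gb$ players.

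- Each pair of teams has two *game* inputs. The value of each names one of the two teams as the winner.
- Each team has $2\lceil\log_2b\rceil$ *address* inputs.

This uses at most $3g^2$ inputs. For player $a$, let $Q_a$ be the subcube on which $a$'s team wins all its games and that team's address inputs spell $a$'s index within the team, with each bit written twice.

Distinct subcubes are at Hamming distance at least two. Each input is constrained by at most $2b$ subcubes.

**Proof of Theorem 3(a).** Take $b=\lfloor(K-1)/2\rfloor$ and $g=\lfloor\sqrt p/2\rfloor\ge2K$. Then $n\ge K\sqrt p/16$. Write $u$ for the tournament inputs, and add one *switch* input $y_a$ per player. The number of inputs is at most $3g^2+gb\le4g^2\le p$. Define

$$\phi_a=\mathbf 1\{y_a=1,\ u\in Q_a\},$$

and let $f_B$ be as in Lemma 3.

The contrast of switch $y_a$ is $(\tau+\gamma B_a)\mathbf 1\{u\in Q_a\}$, which is constant on two known cells.

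Now let $j$ be a tournament input. An edge of the cube meets at most one $Q_a$, so at each reference at most one $\Delta_j\phi_a$ is nonzero. In that case $Q_a$ constrains $j$, and $\Delta_j\phi_a$ equals the sign that $Q_a$ prescribes. Classify references by this index $a$, with one further class for references having none. This gives at most $2b+1\le K$ cells, independent of $B$, on which $\Delta_jf_B$ is constant.

For every candidate, declare distance $0$ within cells, distance $1$ between cells, and Lipschitz constant $2$. Take one grid point per cell. This is an exact contract obeyed by every $f_B$.

Switch $y_a$ has sensitivity $\tau+\gamma B_a$, so a valid procedure recovers $B$. Lemma 3 gives the bound. □

**Proof of Theorem 3(b).** Take $b=\lfloor K/2\rfloor$ and $g=\lfloor\frac12\sqrt{p/K}\rfloor$. Then $g\ge\lfloor2\sqrt K\rfloor\ge\max\{2,\lceil\log_2b\rceil\}$ and $n\ge\sqrt{pK}/12$.

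Use $K$ disjoint copies $u^1,\dots,u^K$ of the tournament and one common set of $n$ switches. The number of inputs is at most $3Kg^2+gb\le p$. Put

$$\phi_{ka}=\mathbf 1\{y_a=1,\ u^k\in Q_a\},\qquad\mathcal H_j=\operatorname{span}_{k,a}\Delta_j\phi_{ka}.$$

A tournament input affects at most $2b\le K$ of the functions $\phi_{ka}$, and a switch affects $K$ of them. Hence $\dim\mathcal H_j\le K$.

Choose a player $a$ uniformly, and choose independent uniform signs $\sigma_2,\dots,\sigma_K$. Reverse all signs if fewer than half are positive. Define

$$h=\sum_{k=2}^K\sigma_k\phi_{ka}.$$

Choose a reference with $u^k\in Q_a$ exactly for those $k\ge2$ with $\sigma_k=1$. There the contrast of $y_a$ is at least $(K-1)/2$.

Reversing all signs does not change $h^2$, and each $u^k$ lies in at most one subcube. Thus, for every $x$,

$$\mathbb E\,h(x)^2\le(K-1)/n.\tag{7}$$

For any design $\mu$, some realization of $h$ therefore has $\|h\|_\mu^2\le(K-1)/n$. It follows that

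$$\mathrm{val}(\mathcal H)\ge(K-1)n/4\ge K^{3/2}\sqrt p/96 .$$

For the bound on spend, compare

$$f_0=\beta+(\tau-\gamma)\sum_{a'}\phi_{1a'}\qquad\text{and}\qquad f_h=f_0+\frac{4\gamma}{K-1}\,h .$$

Both obey the contract. Both lie in the range required for (6), because $4\gamma\le\beta/2$. Switch $y_a$ has sensitivity $\tau-\gamma$ under $f_0$ and at least $\tau+\gamma$ under $f_h$.

The Bretagnolle–Huber inequality states that $P(E^c)+P'(E)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $E$ (Lattimore & Szepesvári, 2020, Theorem 14.2). Apply it to the event that $y_a$ is reported INSENSITIVE. The chain rule for the stopped transcript and (6) give

$$\log\frac1{4\alpha}\le\frac{64\gamma^2}{\beta(K-1)^2}\,\mathbb E_0\sum_{t\le T}h(X_t)^2 .$$

Average over $h$ and use (7). This yields $\mathbb E_0T\ge c_\tau(K-1)n\gamma^{-2}\log(1/\alpha)$. □

**Proof of Theorem 4.** Let $n$ be the largest power of two not exceeding $p/2$. Then $n\ge4$ and $n>p/4$. Use inputs $u\in\{-1,1\}^n$ and switches $y_1,\dots,y_n$.

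The rows $w_1,\dots,w_n$ of a Hadamard matrix are at mutual Hamming distance $d_H=n/2$. Define

$$\varphi_a(u)=\big(1-4d_H(u,w_a)/n\big)_+,\qquad\phi_a=\mathbf 1\{y_a=1\}\,\varphi_a(u).$$

The support of $\varphi_a$ is a ball of radius $n/4-1$, so distinct supports are at distance at least two.

(a) Let $f_B$ be as in Lemma 3. The contrast of switch $y_a$ is $(\tau+\gamma B_a)\varphi_a(u)$. It is $1$-Lipschitz in the feature $\varphi_a$.

For input $u_j$, at most one $\Delta_j\phi_a$ is nonzero at any reference, and it then equals $4w_{aj}/n$. Let the feature $s_j$ equal $a/n$ at such a reference and $0$ elsewhere. This feature determines $\Delta_jf_B$, whose absolute value is at most $4/n$. Distinct feature values differ by at least $1/n$, so the contrast is $8$-Lipschitz in $s_j$.

Every $f_B$ thus obeys the same contract. A valid procedure recovers $B$ from its reports on the switches, and Lemma 3 applies.

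(b) Give switch $y_a$ the space spanned by $\varphi_a$, and give every other input the zero space. Then $M(\phi_a)=1$ and $\delta(\phi_a)\le4/n$. The supports are disjoint, so for any design some $a$ has $\|\phi_a\|_\mu^2\le1/n$. Applying the assumed inequality to this $\phi_a$ gives

$$1\le\frac{A'}{\sqrt n}+\frac{4B'}{n}\le\frac{2A'}{\sqrt p}+\frac{16B'}{p}.\qquad\square$$
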